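\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\bF}{\mathbf F}
\DeclareMathOperator*{\osc}{osc}

\begin{document}

\title{\bf Dynamic Programming on Compact Riemannian Manifolds: Uniqueness and Regularity under Ellipticity along Vector Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
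\maketitle

\begin{abstract}
We study stochastic optimal control on a compact Riemannian manifold without boundary. Gao and L\"u characterized the value function as the unique viscosity solution of the Hamilton--Jacobi--Bellman (HJB) equation for a $C^1$ drift and $C^2$ noise fields. We show that H\"older coefficients suffice near every point where the generator has the form $Y_0+\sum a_{jk}Y_jY_k+\sum c_jY_j$, with smooth uncontrolled vector fields $Y_j$ and a controlled matrix $a$ whose symmetric part is uniformly positive. The fields may degenerate, and no bracket condition is imposed. Near all other points we assume Lipschitz It\^o coefficients. If one such representation holds globally and the costs are H\"older continuous, then the derivatives of the value function that occur in the equation exist and are locally H\"older continuous before the terminal time. For these systems we obtain a verification theorem with no smoothness hypothesis on the value function. The main tool is a H\"older estimate of Krylov--Safonov type on graded nilpotent groups, valid for every ellipticity ratio.
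\end{abstract}

\section{Introduction and main results}

We first fix the geometric notation. Throughout, $(M,g)$ is a compact connected Riemannian manifold of dimension $n$ without boundary, and $\rho$ is its distance function. A vector field $Y$ is identified with a first-order operator, and $e^Y$ is the time-one map of its flow.

Fix $T>0$. It is convenient to have the data defined for $t\in[-1,T]$, although only $t\ge0$ is of interest. For $0<\gamma\le1$, we write $\|\cdot\|_\gamma$ for the $\gamma$-H\"older norm on $M$, or on $[-1,T]\times M$ with the distance $|t-t'|+\rho(x,x')$. For $m\in\mathbb N$ and $\Lambda\ge1$, put
\[
\cA=\big\{a\in\R^{m\times m}:\ |ay|\le\Lambda|y|,\ \ \langle ay,y\rangle\ge\Lambda^{-1}|y|^2\ \text{ for all }y\in\R^m\big\}.
\]
This set is compact and convex. Its elements need not be symmetric.

Let $U$ be a compact metric space. Our starting point is the control system
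\begin{equation}\label{sys}
dX(s)=b(s,X(s),u(s))\,ds+\sum_i\sigma_i(s,X(s),u(s))\circ dW^i(s),
\end{equation}
whose space-time generator is $\cL^u=\partial_t+b+\frac12\sum_i\sigma_i^2$. In order to admit coefficients that are not differentiable, we take the generator as the datum. Thus $\cL^u$ is any operator that reads
\[
\cL^u=\partial_t+\tfrac12\operatorname{tr}\big(\Sigma(t,x,u)D^2\big)+\mathsf b(t,x,u)\cdot D
\]
in each chart, with $\Sigma\ge0$ and $\mathsf b$ continuous. The running cost $f(t,x,u)$ and the terminal cost $h(x)$ are continuous.

\begin{assumption}\label{ass}
Every point of $[-1,T]\times M$ has a neighbourhood on which one of the following conditions holds.
\begin{itemize}
\item[(L)] (Lipschitz coefficients) In a chart, $\Sigma=\sigma\sigma^\top$, where $\sigma$ and $\mathsf b$ are Lipschitz in $x$, uniformly in $(t,u)$.
\item[(E)] (Ellipticity along vector fields) For some $m,\Lambda,\gamma$, there are smooth, possibly time-dependent vector fields $b_0,Y_1,\dots,Y_m$ on $M$, independent of $u$, such that
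\begin{equation}\label{rep}
\cL^u=Y_0+\sum_{j,k=1}^ma_{jk}(t,x,u)Y_jY_k+\sum_{j=1}^mc_j(t,x,u)Y_j,\qquad Y_0=\partial_t+b_0 .
\end{equation}
Here $a$ takes values in $\cA$, and $a,c$ are continuous, and $\gamma$-H\"older in $(t,x)$ uniformly in $u$.
\end{itemize}
\end{assumption}

We say that (E) holds \emph{globally} if a single representation \eqref{rep} is valid on $[-1,T]\times M$. Data that satisfy (L) everywhere, or (E) globally, on $[0,T]\times M$ extend to $[-1,T]\times M$ with the same property. In (E), the fields may vanish, their span may change dimension, and H\"ormander's condition is not required.

\begin{definition}
An admissible pair starting from $(t,x)$ consists of a progressive $U$-valued process $u(\cdot)$ and a continuous adapted $M$-valued process $X(\cdot)$, on some filtered probability space, such that $X(t)=x$ and
\[
\varphi(s,X(s))-\int_t^s\cL^{u(r)}\varphi(r,X(r))\,dr,\qquad s\in[t,T],
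\]
is a martingale for every $\varphi\in C^{1,2}([t,T]\times M)$.
\end{definition}

\textbf{Problem (OP).} Among the admissible pairs starting from $(t,x)$, minimize
\[
\mathcal J(t,x;X,u)=\E\Big\{\int_t^Tf(s,X(s),u(s))\,ds+h(X(T))\Big\}.
\]
The infimum is the value function $V(t,x)$. The associated HJB equation is
\begin{equation}\label{hjb}
\bF[v]:=\inf_{u\in U}\big\{\cL^uv+f(\cdot,\cdot,u)\big\}=0,\qquad v(T,\cdot)=h .
\end{equation}

Such problems arise when the state is confined to a curved space, as in attitude control on $SO(3)$. The noise then often acts in only a few directions, so that \eqref{hjb} is degenerate.

In \cite{Du}, Duncan treats a controlled drift perturbed by a Brownian motion on the manifold. In \cite{Zh}, Zhu lets the control multiply smooth noise fields, which are assumed to be parallel. In \cite{GL}, Gao and L\"u remove these restrictions. For $b$ of class $C^1$ and $\sigma_i$ of class $C^2$ in $x$, they prove the dynamic programming principle (DPP), identify the value function as the unique viscosity solution of \eqref{hjb}, and estimate its dependence on the data. Their verification result assumes that $V\in C^{1,2}$. Their hypotheses, read with the derivatives jointly continuous in $(t,x,u)$, give (L) at every point.

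In Euclidean space, comparison for degenerate equations is usually proved under conditions of Lipschitz type on the noise \cite{CIL,DFKN}. For $C^2$ data, certain second derivatives of $V$ are known to be bounded \cite{Kr}. For uniformly parabolic equations much more is true: H\"older coefficients give classical solutions \cite{Sa,Wa}, and with additive noise the drift may be merely measurable \cite{DW}. The regularity theory for controlled diffusion rests on the H\"older estimate of Krylov and Safonov \cite{KS}.

For operators built on H\"ormander vector fields, there are linear Schauder estimates \cite{BZ}, higher regularity theorems for solutions already known to be regular \cite{St}, and comparison theorems \cite{BG,Me}. The analogues of the Krylov--Safonov estimate that we know of require a restriction of Cordes--Landis type on the ellipticity ratio, or continuity of the coefficients \cite{GT,AGT,AT}. The kinetic case is posed as an open problem in \cite{Sil}.

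We extend \cite{GL} in two ways.

\smallskip
(i) \emph{Weaker hypotheses.} The characterization of $V$ needs Lipschitz coefficients only near the points where (E) fails. Elsewhere, any H\"older exponent is enough, in the controlled diffusion as well as in the controlled drift.

\smallskip
(ii) \emph{A stronger conclusion.} If (E) holds globally and the costs are H\"older continuous, then $V$ solves \eqref{hjb} classically. The regularity needed for verification is then proved instead of assumed.

\smallskip
The Krylov--Safonov proof relies on the Aleksandrov maximum principle, which is tied to Euclidean convexity. We avoid it and proceed in three steps.
\begin{enumerate}
\item \emph{Entropy of occupation measures.} On a free nilpotent group, we freeze the coefficients at their local averages with respect to the occupation measure itself. The errors are square summable over all scales, and this bounds the entropy of the measure. The link between such square sums and integrability of weights goes back to \cite{FKP,Bu}. Freezing coefficients in an equation for a measure is in the spirit of \cite{DR}.
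\item \emph{A H\"older estimate and a Liouville theorem.} A covering argument in the manner of \cite{KS} gives the H\"older estimate on the group. Incremental quotients, used as in \cite[Section 5.3]{CC}, then reduce a Liouville theorem to the Euclidean Evans--Krylov theorem.
\item \emph{Return to the manifold.} We combine Simon's blow-up method \cite{Sim} with the nilpotent approximation of Rothschild and Stein \cite{RS}. A coupling estimate takes the place of H\"ormander's condition.
\end{enumerate}

\begin{definition}
A bounded upper semicontinuous function $v$ on $(0,T]\times M$ is a viscosity subsolution of \eqref{hjb} if $v(T,\cdot)\le h$, and $\bF[\varphi](z)\ge0$ whenever $\varphi\in C^{1,2}$ and $v-\varphi$ has a local maximum at $z\in(0,T)\times M$. Supersolutions are defined with lower semicontinuity, local minima and the opposite inequalities. A viscosity solution is both a subsolution and a supersolution.
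\end{definition}

\begin{theorem}\label{t1}
Under Assumption \ref{ass}, every viscosity subsolution of \eqref{hjb} lies below every viscosity supersolution. The value function is continuous on $[0,T]\times M$, is the unique viscosity solution of \eqref{hjb}, and satisfies
\begin{equation}\label{dpp}
V(t,x)=\inf_{(X,u)}\E\Big\{\int_t^sf(r,X(r),u(r))\,dr+V(s,X(s))\Big\},\qquad t\le s\le T .
\end{equation}
\end{theorem}

When (L) holds everywhere, this recovers the uniqueness theorem \cite[Theorem 1.3]{GL}. In that setting the value function of \cite{GL} is a viscosity solution, and so equals $V$. Identity \eqref{dpp} is known in the weak formulation under very general hypotheses \cite{ET,FZ}. The new content of Theorem \ref{t1} is comparison, and with it continuity and uniqueness.

Under (E), write $Yv=(Y_jv)_{1\le j\le m}$ and $\cD v=\big(Y_0v,(Y_jY_kv)_{1\le j,k\le m}\big)$.

\begin{theorem}\label{t2}
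Suppose that (E) holds globally and that $K:=\|h\|_\gamma+\sup_u\|f(\cdot,\cdot,u)\|_\gamma<\infty$. Then $YV$ and $\cD V$ exist and are locally H\"older continuous on $[0,T)\times M$, equation \eqref{hjb} holds at every point, and
\begin{equation}\label{bd}
|YV(t,x)|+|\cD V(t,x)|\le CK(T-t)^{\gamma/2-1}.
\end{equation}
The constant $C$ depends only on $M,T,m,\Lambda,\gamma$, the H\"older norms of $a$ and $c$, and upper bounds for the fields and their derivatives.
\end{theorem}

Optimal controls can therefore be recognized from the value function.

\begin{corollary}\label{c1}
Under the hypotheses of Theorem \ref{t2}, an admissible pair is optimal if and only if, for almost every $(s,\omega)$, the point $u(s)$ minimizes $u\mapsto\cL^uV(s,X(s))+f(s,X(s),u)$.
\end{corollary}

Our last result concerns dependence on the data, with the vector fields held fixed.

\begin{theorem}\label{t3}
Let $(a,c,f,h)$ and $(a',c',f',h')$ satisfy the hypotheses of Theorem \ref{t2} with the same fields and the same $\gamma$. Then their value functions satisfy, for $0\le t\le T$,
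\[
\|V(t,\cdot)-V'(t,\cdot)\|_\infty\le C(T-t)^{\gamma/2}\big(\|a-a'\|_\infty+\|c-c'\|_\infty\big)+(T-t)\|f-f'\|_\infty+\|h-h'\|_\infty ,
\]
where $C$ depends only on the constants in \eqref{bd} for the two problems and on $m$.
\end{theorem}

\begin{remark}\rm
Suppose that in \eqref{sys}
\[
\sigma_i=\sum_jA_{ij}Y_j,\qquad b=b_0+\sum_j\theta_jY_j+\sum_{j,k}\theta_{jk}[Y_j,Y_k],
\]
with coefficients depending on $(t,x,u)$. Then \eqref{rep} holds with $a_{jk}=\frac12(A^\top A)_{jk}+\theta_{jk}-\theta_{kj}$ and $c_k=\theta_k+\frac12\sum_i\sigma_iA_{ik}$. The positivity required in (E) is that of $A^\top A$: the control cannot switch a noise field off. Since $b_0$ is any smooth field, systems of Langevin type are included. If the $Y_j$ and their first brackets span the tangent spaces, as two rotation axes do on $SO(3)$, then every H\"older continuous controlled drift is allowed.
\end{remark}

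\begin{remark}\rm
The positivity of $a$ cannot be dropped. On the circle, take $Y_1=\partial_y$, $b_0=0$, $a=0$ and $f=0$, and let $T-t>0$ be small. If $c=\operatorname{sgn}(\sin y)|\sin y|^\gamma$ with $\gamma<1$ and $h=\sin y$, then $V(t,0+)>0>V(t,0-)$. If $c=u\in[-1,1]$ and $h=\cos y$, then $V=\cos(|y|+T-t)$ near $y=0$. The second example satisfies the hypotheses of \cite{GL}, so Theorem \ref{t2} does not extend to their whole class.
\end{remark}

Section \ref{s2} contains the estimates on the model group and their transfer to $M$. The results stated above are proved in Section \ref{s3}.

\section{Some preliminary results}\label{s2}

Subsections \ref{s21}--\ref{s23} take place on a nilpotent group. There, constants depend only on the group, on $\Lambda$, and on the parameters fixed in each statement. Subsection \ref{s24} constructs a classical solution of \eqref{hjb}, and Subsection \ref{s25} recalls the facts we need about admissible pairs.

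\subsection{The model group}\label{s21}

Fix an integer $\mathsf s\ge2$. Give the symbols $Z_0,Z_1,\dots,Z_m$ the weights $d_0=2$ and $d_1=\dots=d_m=1$. Let $\mathfrak g$ be the free Lie algebra on these symbols, modulo the brackets of weight greater than $\mathsf s$. Let $\G$ be $\mathfrak g$ with the Campbell--Hausdorff product. Its identity is $0$, we have $\xi^{-1}=-\xi$, and Lebesgue measure is bi-invariant. An element $Z\in\mathfrak g$ acts as a left-invariant vector field; we write $e^Z$ when it is regarded as a point of $\G$.

We use a graded basis $(Z_I)$ consisting of the generators and iterated brackets. The coordinate $\xi_j$ along a generator $Z_j$ is a homomorphism $\G\to\R$. The dilation $\delta_r$ multiplies elements of weight $k$ by $r^k$, and has Jacobian $r^Q$ with $Q>2$. Degrees of polynomials are weighted degrees.

By \cite{HS}, there is a homogeneous norm with $|\delta_r\xi|=r|\xi|$, $|\xi^{-1}|=|\xi|$ and $|\xi\zeta|\le|\xi|+|\zeta|$. We normalize it so that $|\xi_0|\le|\xi|^2$, and write $B_r=\{|\xi|<r\}$. Set
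\[
\psi_r=r^{-Q}\psi\circ\delta_{1/r},\qquad(\mu*\psi)(\xi)=\int\psi(\zeta^{-1}\xi)\,d\mu(\zeta),\qquad L_a=Z_0+\sum_{j,k=1}^ma_{jk}Z_jZ_k .
\]

\begin{lemma}\label{l1}
Let $\psi\in C_c^\infty(\G)$ have mean zero. There are smooth functions $\chi^a$, depending continuously on $a\in\cA$, such that $L_a\chi^a=\psi$ and
\[
|\mathsf Z\chi^a(\xi)|\le C_{\mathsf Z,\psi}(1+|\xi|)^{1-Q-k}
\]
for every left-invariant differential operator $\mathsf Z$ that is homogeneous of degree $k\ge0$.
\end{lemma}

\begin{proof}
The operator $L=Z_0+\sum_{j\ge1}Z_j^2$ and its transpose are hypoelliptic \cite{Ho}. By \cite[Theorem 2.1]{Fo}, $L$ therefore has a fundamental solution $\Gamma$ that is smooth away from $0$ and homogeneous of degree $2-Q$.

Let $S$ be the positive square root of the symmetric part of $a$. Since $\mathfrak g$ is free, the assignment
\[
Z_0\mapsto Z_0+\tfrac12\sum_{j,k}a_{jk}[Z_j,Z_k],\qquad Z_i\mapsto\sum_jS_{ij}Z_j
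\]
extends to an automorphism $\pi_a$ that commutes with the dilations. It satisfies $L(\varphi\circ\pi_a)=(L_a\varphi)\circ\pi_a$. Hence $\Gamma^a=|\det\pi_a|^{-1}\Gamma\circ\pi_a^{-1}$ is a homogeneous fundamental solution of $L_a$, with bounds that are uniform on the compact set $\cA$.

Put $\chi^a=\psi*\Gamma^a$. On bounded sets, the estimate follows by differentiating $\chi^a(\xi)=\int\psi(\xi\zeta^{-1})\Gamma^a(\zeta)\,d\zeta$. For large $|\xi|$, we write
\[
\mathsf Z\chi^a(\xi)=\int\psi(\zeta)\big[\mathsf Z\Gamma^a(\zeta^{-1}\xi)-\mathsf Z\Gamma^a(\xi)\big]d\zeta .
\]
After dilation by $1/|\xi|$, the mean value theorem bounds the bracket by $C|\xi|^{2-Q-k}|\xi|^{-1}$.
\end{proof}

\subsection{An entropy estimate for occupation measures}\label{s22}

Let $\omega(\xi)=(1+|\xi|)^{-Q-1/2}$. By the triangle inequality, $\omega*\omega\le C\omega$, and $|\omega(\xi\eta)-\omega(\xi)|\le C|\eta|\omega(\xi)$ for $|\eta|\le1$. For a nonzero finite positive measure $\mu$, write $\mu_r=\mu*\omega_r$.

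The next lemma is proved by the almost orthogonality method of Cotlar and Stein. It needs no doubling property of $\mu$.

\begin{lemma}\label{l2}
Let $\Theta(r,\xi,\zeta)$ be a Borel function such that $\int\Theta(r,\xi,\zeta)\,d\mu(\zeta)=0$ and
\[
|\Theta(r,\xi,\zeta)|\le\omega_r(\xi^{-1}\zeta),\qquad|\Theta(r,\xi,\zeta\eta)-\Theta(r,\xi,\zeta)|\le\frac{|\eta|}r\,\omega_r(\xi^{-1}\zeta)\quad\text{for }|\eta|\le r .
\]
Then, with $C$ independent of $\mu$, every $G\in L^2(\mu)$ satisfies
\[
\int_0^\infty\!\!\int\Big|\int\Theta(r,\xi,\zeta)G(\zeta)\,d\mu(\zeta)\Big|^2\frac{d\xi}{\mu_r(\xi)}\frac{dr}r\le C\int G^2d\mu .
\]
\end{lemma}

\begin{proof}
By duality, it suffices to show that, for bounded $H$ with compact support in $(0,\infty)\times\G$,
\begin{equation}\label{dual}
\Big\|\iint H(r,\xi)\Theta(r,\xi,\cdot)\,d\xi\frac{dr}r\Big\|_{L^2(\mu)}^2\le C\int_0^\infty e(r)^2\frac{dr}r,\qquad e(r)^2:=\int H(r,\xi)^2\mu_r(\xi)\,d\xi .
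\end{equation}
For $r\le l$, put $N(\xi,\xi')=\int\Theta(l,\xi,\zeta)\Theta(r,\xi',\zeta)\,d\mu(\zeta)$. The size bound gives $\int|N|\,d\xi\le C\mu_r(\xi')$.

By the cancellation property, we may subtract $\Theta(l,\xi,\xi')$ from the first factor in $N$. Writing $\xi'=\zeta\eta$, we get
\[
\int|N|\,d\xi'\le\iint|\Theta(l,\xi,\zeta)-\Theta(l,\xi,\zeta\eta)|\,\omega_r(\eta)\,d\eta\,d\mu(\zeta).
\]
On $|\eta|\le l$ we use $\int_{|\eta|\le l}(|\eta|/l)\,\omega_r(\eta)\,d\eta\le C(r/l)^{1/2}$. On $|\eta|>l$ we use $\omega_r\le C(r/l)^{1/2}\omega_l$ and $\omega_l*\omega_l\le C\omega_l$. Together these give $\int|N|\,d\xi'\le C(r/l)^{1/2}\mu_l(\xi)$.

By the Cauchy--Schwarz inequality,
\[
\iint|H(l,\xi)H(r,\xi')N(\xi,\xi')|\,d\xi\,d\xi'\le C(r/l)^{1/4}e(l)e(r).
\]
Expanding the square in \eqref{dual} and integrating over $r\le l$ proves \eqref{dual}.
\end{proof}

The following result replaces the Aleksandrov--Krylov estimate.

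\begin{proposition}\label{p1}
For all $R,\varepsilon>0$ there is $\theta>0$ with the following property. Let $\mu$ be a positive measure and $\nu$ a signed measure, both supported in $\overline B_R$ and of total variation at most $R$. Suppose that, for some Borel map $a:\G\to\cA$,
\begin{equation}\label{adj}
\int(L_{a(\zeta)}\varphi)(\zeta)\,d\mu(\zeta)=\int\varphi\,d\nu\qquad\text{for all }\varphi\in C^\infty(\G).
\end{equation}
Then $\mu(A)\le\varepsilon$ for every Borel set $A$ with $|A|\le\theta$.
\end{proposition}

\begin{proof}
The proof has three steps.

\textbf{Step 1: Reduction.} Fix a probability density $\phi\in C_c^\infty(\G)$ with $\phi(-\xi)=\phi(\xi)$ and $\phi(0)>0$. Convolve $\mu$, $\nu$ and $a\mu$ on the left with $\phi_r$, for small $r$. This preserves the hypotheses, with $R+1$ in place of $R$, because the $Z_j$ are left-invariant and $\cA$ is convex.

It is therefore enough to prove that
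\begin{equation}\label{ent}
\int p\log p\le C
\end{equation}
when $\mu$ has a smooth density $p\not\equiv0$. Indeed, \eqref{ent} and the bound on the support give $\int p\log^+p\le C$. Hence $\mu(A)\le|A|^{1/2}+C/\log(1/|A|)$ for $0<|A|<1$. This inequality passes to weak limits for open $A$, and then to Borel sets by outer regularity.

\textbf{Step 2: A square estimate.} We claim that every $\psi\in C_c^\infty(\G)$ with mean zero satisfies
\begin{equation}\label{sq}
\int_0^1\!\!\int\frac{|\mu*\psi_r|^2}{\mu_r}\,d\xi\frac{dr}r\le C_\psi .
\end{equation}
For fixed $(r,\xi)$, define
\[
\bar a=\frac1{\mu_r(\xi)}\int a(\zeta)\,\omega_r(\xi^{-1}\zeta)\,d\mu(\zeta).
\]
By convexity, $\bar a\in\cA$. Let $\chi$ be the solution of $L_{\bar a}\chi(\eta)=\psi(\eta^{-1})$ given by Lemma \ref{l1}, and put $\Psi^{jk}=Z_jZ_k\chi$. Applying \eqref{adj} to $\varphi(\zeta)=r^2\chi_r(\xi^{-1}\zeta)$, we find that $\mu*\psi_r(\xi)=I_1+I_2$, where
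\[
I_1=\sum_{j,k}\int\big(\bar a_{jk}-a_{jk}(\zeta)\big)\Psi^{jk}_r(\xi^{-1}\zeta)\,d\mu(\zeta),\qquad I_2=r^2\int\chi_r(\xi^{-1}\zeta)\,d\nu(\zeta).
\]
The definition of $\bar a$ shows that $I_1=-\sum_{j,k}\int\Theta^{jk}(r,\xi,\zeta)a_{jk}(\zeta)\,d\mu(\zeta)$, with
\[
\Theta^{jk}(r,\xi,\zeta)=\Psi^{jk}_r(\xi^{-1}\zeta)-\frac{\omega_r(\xi^{-1}\zeta)}{\mu_r(\xi)}\int\Psi^{jk}_r(\xi^{-1}\zeta')\,d\mu(\zeta').
\]
By Lemma \ref{l1}, $\Psi^{jk}$ and its first left-invariant derivatives are bounded by $C\omega$, uniformly in $\bar a$. Thus $\Theta^{jk}/C$ satisfies the hypotheses of Lemma \ref{l2}, and
\[
\int_0^1\!\!\int\frac{I_1^2}{\mu_r}\,d\xi\frac{dr}r\le C .
\]
Lemma \ref{l1} also gives $r^2|\chi_r(\eta)|\le Cr|\eta|^{1-Q}$. For $r\le1$, the supports of the functions $\mu*\psi_r$ lie in one ball, and the integral of $|I_2|$ over this ball is at most $Cr$.

Finally, $|\mu*\psi_r|\le C\mu_r$. Distinguishing the cases $|I_1|\ge|I_2|$ and $|I_1|<|I_2|$, we obtain
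\[
|\mu*\psi_r|^2/\mu_r\le4I_1^2/\mu_r+C|I_2|.
\]
This proves \eqref{sq}.

\textbf{Step 3: The entropy.} A dot denotes $r\partial_r$. We first show that
\begin{equation}\label{phi}
\dot\phi_1=\sum_{j=0}^mZ_j\psi^j,\qquad\text{with }\psi^j\in C_c^\infty(\G)\text{ of mean zero}.
\end{equation}
Write the generator of the dilations as $\sum_Ie_IZ_I$. Left-invariant fields are divergence free, so $\dot\phi_1=-\sum_IZ_I(e_I\phi)$. If $Z_I$ is a generator $Z_j$, then $e_I=d_j\xi_j$, and $e_I\phi$ is odd. Every other $Z_I$ is a linear combination of products of at least two generators, and a derivative of a test function has mean zero. This proves \eqref{phi}.

Now set
\[
p_r=\mu*\phi_r,\qquad q_r=\frac12\int_r^\infty\Big(\frac rl\Big)^{1/2}p_l\,\frac{dl}l,\qquad E(r)=\int p_r\log q_r .
\]
The kernel $\int_1^\infty l^{-3/2}\phi_l\,dl$ is comparable to $\omega$, so $q_r$ is comparable to $\mu_r$. Moreover,
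\[
p_r=q_r-2\dot q_r,\qquad\int\dot q_r=0,\qquad q_r\ge(r/l)^{1/2}q_l\quad\text{for }l\ge r .
\]
Using \eqref{phi} and integrating by parts, we get
\begin{equation}\label{dE}
\dot E(r)=-\sum_{j=0}^m\int(\mu*\psi^j_r)\,\frac{r^{d_j}Z_jq_r}{q_r}-2\int\frac{\dot q_r^{\,2}}{q_r}.
\end{equation}

Let $G_r$ be the sum of $|\mu*\psi_r|$ over the finitely many kernels $\psi\in\{\psi^j,Z_j\phi,\dot\phi_1\}$, and put $J(r)=\int G_r^2/q_r$. Then $J\le C$, because $G_r\le Cq_r$. By \eqref{sq}, $\int_0^1J\,dr/r\le C$. Differentiating the definition of $q_r$ gives
\[
|\dot q_r|+|r^{d_j}Z_jq_r|\le C\int_r^\infty(r/l)^{1/2}G_l\,\frac{dl}l .
\]
Divide by $\sqrt{q_r}$ and apply Minkowski's inequality. The $L^2$ norm of the quotient is at most $C\int_r^\infty(r/l)^{1/4}J(l)^{1/2}\,dl/l$. Hence \eqref{dE} yields
\[
|\dot E(r)|\le CJ(r)+C\int_r^\infty(r/l)^{1/4}J(l)\frac{dl}l,\qquad\text{and so}\qquad\int_0^1|\dot E(r)|\frac{dr}r\le C .
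\]
Clearly $E(1)\le C$. As $r\to0$, both $p_r$ and $q_r$ converge uniformly to $p$. Since $p_r\le Cq_r$ and the $p_r$ have bounded support, dominated convergence gives $E(r)\to\int p\log p$. This proves \eqref{ent}.
\end{proof}

\subsection{A H\"older estimate and a Liouville theorem}\label{s23}

We write $w\in C^2_Z$ if $w$, $Z_0w$, $Z_jw$ and $Z_jZ_kw$ exist and are continuous for $1\le j,k\le m$. Convolution on the left approximates such a function by smooth ones, locally uniformly together with these derivatives. In particular, Dynkin's formula applies to it.

We call $w\in C^2_Z$ an \emph{$\cA$-solution} if at each point $L_aw=0$ for some $a\in\cA$, which may depend on the point.

\begin{lemma}\label{l3}
There are $R>0$, constants $\lambda,\theta,\kappa\in(0,1)$ and a nonempty open set $\mathcal O\subset B_R$ with the following property. If $w\ge0$ is an $\cA$-solution in $B_R$ and
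\[
|\{w\le1\}\cap\delta_\lambda\mathcal O|\le\theta\,|\delta_\lambda\mathcal O|,
\]
then $w>\kappa$ on $\mathcal O$.
\end{lemma}

\begin{proof}
For $\eta>0$, the assignment $Z_0\mapsto Z_0$, $Z_j\mapsto\eta Z_j$ $(j\ge1)$ defines an automorphism. It commutes with the dilations and transforms $\cA$-solutions into $\eta^2\cA$-solutions. So it suffices to prove the lemma for the class $\eta^2\cA$, for one small $\eta$ of our choice.

\textbf{Step 1: Deterministic steering.} Consider the system $\xi'=Z_0+\sum_{j\ge1}k_j(t)Z_j$ with piecewise constant controls $k$. The $Z_j$ generate $\mathfrak g$, so the set reachable from $0$ has an interior point $\xi^*$ \cite{Kre}. Choose a small open neighbourhood $\mathcal O$ of $(\xi^*)^{-1}$ and a small $\lambda$ such that $\zeta^{-1}\delta_\lambda\zeta'$ is reachable for all $\zeta,\zeta'\in\overline{\mathcal O}$. By left invariance, every point of $\overline{\mathcal O}$ can be steered into the open set $\delta_\lambda\mathcal O$.

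By compactness, there are finitely many controls and constants $T_0,R,\varepsilon_0>0$ for which the following holds. For each $\zeta\in\overline{\mathcal O}$, one of these controls produces a trajectory from $\zeta$ such that every path within Euclidean distance $\varepsilon_0$ of it on $[0,T_0]$ stays in $B_{R-1}$ and spends time at least $\varepsilon_0$ in $\delta_\lambda\mathcal O$.

\textbf{Step 2: Adding the noise.} Let $w$ be as in the statement, and fix $\zeta\in\mathcal O$ and $\varepsilon>0$. By continuity and a partition of unity, there is a smooth map $a:\G\to\eta^2\cA$ with $|L_{a(\cdot)}w|\le\varepsilon$ on $\overline B_{R-1}$. Let $\xi(t)$ be the diffusion with generator $L_{a(\cdot)}$ started from $\zeta$. Let $\varsigma$ be the minimum of $T_0$ and its exit time from $B_{R-1}$.

A Girsanov transformation adds the drift $\sum k_jZ_j$ of Step 1. The $L^2$ norm of its density is bounded in terms of $\eta$, independently of $a$ and $\zeta$. Under the new measure, the process solves the equation of Step 1 up to drift and noise coefficients of size $O(\eta)$. By the inequalities of Gronwall and Doob, we can fix $\eta$, independently of $a$ and $\zeta$, so that the process stays within $\varepsilon_0$ of the trajectory with probability at least $1/2$. By the Cauchy--Schwarz inequality, the probability of this event under the original measure is also bounded below.

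Thus the occupation measure $\mu(A)=\E\int_0^\varsigma1_A(\xi(t))\,dt$ satisfies $\mu(\delta_\lambda\mathcal O)\ge2\kappa_1$, with $\kappa_1>0$ independent of $w$, $\zeta$ and $\varepsilon$.

By Dynkin's formula, $\mu$ satisfies \eqref{adj}, where $\nu$ is the law of $\xi(\varsigma)$ minus the point mass at $\zeta$. Apply Proposition \ref{p1} with $\Lambda/\eta^2$ in place of $\Lambda$. If $\theta$ is small enough, then $\mu(\{w\le1\}\cap\delta_\lambda\mathcal O)\le\kappa_1$. Consequently,
\[
\kappa_1\le\int w\,d\mu\le\int_0^{T_0}\E\,w(\xi(t\wedge\varsigma))\,dt\le T_0\big(w(\zeta)+\varepsilon T_0\big).
\]
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\begin{proposition}\label{p2}
There are $\alpha_0\in(0,1)$ and $C>0$ such that every $\cA$-solution in a ball $\xi B_r$ satisfies
\[
|w(\xi\zeta)-w(\xi)|\le C\big(|\zeta|/r\big)^{\alpha_0}\osc_{\xi B_r}w,\qquad|\zeta|<r .
\]
\end{proposition}

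\begin{proof}
Take $R,\lambda,\theta,\kappa,\mathcal O$ from Lemma \ref{l3}. Choose $\xi^*\in\G$ and $r_0>0$ such that $B_{r_0}\subset\xi\mathcal O$ for every $\xi\in\xi^*B_{2r_0}$, and put $R_1=|\xi^*|+2r_0+R$. By translation, dilation and iteration, it suffices to find $\kappa_0>0$ such that
\[
\osc_{B_{r_0}}w\le1-\kappa_0
\]
for every $\cA$-solution in $B_{R_1}$ with $0\le w\le1$. Replacing $w$ by $1-w$ if necessary, we may assume that $\{w>1/3\}$ fills at least half of $\xi^*B_{r_0}$.

Define the open sets $F_k=\{w>\kappa^k/3\}$ and $\mathcal O_j(\xi)=\xi\,\delta_{\lambda^j}\mathcal O$. Call $\mathcal O_j(\xi)$ \emph{$k$-dense} if $|\mathcal O_j(\xi)\setminus F_k|\le\theta|\mathcal O_j(\xi)|$. For $\xi\in\xi^*B_{2r_0}$ and $j\ge1$, Lemma \ref{l3} gives
\begin{equation}\label{grow}
\mathcal O_j(\xi)\text{ is $k$-dense}\quad\Longrightarrow\quad\mathcal O_{j-1}(\xi)\subset F_{k+1}.
\end{equation}
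Let $N$ be a large integer, to be fixed below, and choose $j_0\ge1$ with $R\lambda^{j_0}\le r_0/N$. For $0\le k\le N$, put $E_k=F_k\cap\xi^*B_{r_0(1+k/N)}$. For $k<N$ and $\xi\in E_k$, let $j(k,\xi)$ be the least $j\ge1$ for which $\mathcal O_j(\xi)$ is $k$-dense. It exists because $F_k$ is open.

Suppose that $j(k,\xi)>j_0$ for all such $k$ and $\xi$. With $j=j(k,\xi)$, the set $\mathcal O_{j-1}(\xi)$ lies in $F_{k+1}$ and is not $k$-dense. Hence $F_{k+1}\setminus F_k$ fills at least the fraction $\theta|\mathcal O|/|B_R|$ of the ball with centre $\xi$ and radius $R\lambda^{j-1}\le r_0/N$. Vitali's covering lemma gives
\[
|E_{k+1}\setminus E_k|\ge\kappa_2|E_k|,\qquad\kappa_2:=5^{-Q}\theta|\mathcal O|/|B_R| .
\]
It follows that $|B_{2r_0}|\ge|E_N|\ge\frac12(1+\kappa_2)^N|B_{r_0}|$. We fix $N$ so large that this is impossible.

Therefore $j(k,\xi)\le j_0$ for some $k<N$ and $\xi\in E_k$. Repeated use of \eqref{grow} yields $B_{r_0}\subset\mathcal O_0(\xi)\subset F_{N+j_0}$. We may take $\kappa_0=\kappa^{N+j_0}/3$.
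\end{proof}

\begin{remark}\rm
Solutions on a graded quotient of $\G$ lift to $\G$. So Proposition \ref{p2} is also an a priori estimate for classical solutions of $\sum a_{jk}Z_jZ_kw=0$ on any Carnot group, and of the kinetic equation $\partial_tw+v\cdot\nabla_xw+\sum a_{jk}\partial_{v_j}\partial_{v_k}w=0$, with arbitrary $\cA$-valued coefficients.
\end{remark}

For matrices, write $a:q=\sum a_{jk}q_{jk}$. Consider concave functions $F:\R^{m\times m}\to\R$ such that
\begin{equation}\label{F}
\min_{a\in\cA}a:(q-q')\le F(q)-F(q')\le\max_{a\in\cA}a:(q-q').
\end{equation}

\begin{lemma}\label{l4}
There is $\alpha_1\in(0,1)$ with the following property. Let $0<\alpha<\alpha_1$, let $F$ be concave and satisfy \eqref{F}, and let $w\in C^2_Z(\G)$ satisfy
\begin{equation}\label{model}
Z_0w+F\big((Z_jZ_kw)_{j,k}\big)=0,\qquad|w(\xi)|\le C(1+|\xi|)^{2+\alpha}.
\end{equation}
Then $w$ is a polynomial of degree at most $2$.
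\end{lemma}

\begin{proof}
We may decrease $\alpha_0$ so that it is irrational. Let $\alpha_1$ be the minimum of $\alpha_0$ and the Evans--Krylov exponent $\bar\alpha$ for dimension $m$ and ellipticity constants $\Lambda^{-1},\Lambda$.

We descend through the weights $k=\mathsf s,\dots,2$. Suppose that $w$ is invariant under the normal subgroup formed by the layers of weight greater than $k$; this is trivial for $k=\mathsf s$. Let $Z$ have weight $k$, with $|e^Z|=1$. For $\ell\in\R$, put
\[
w_\ell(\xi)=w(\xi e^{\ell Z})-w(\xi)=w(e^{\ell Z}\xi)-w(\xi).
\]
This is a difference of two solutions of the equation in \eqref{model}. By \eqref{F} and the convexity of $\cA$, it is an $\cA$-solution.

For $0\le\vartheta\le1$, consider the statement
\begin{equation}\label{inc}
|w_\ell(\xi)|\le C\big(|\ell|/R^k\big)^\vartheta R^{2+\alpha}\qquad\text{for all }R\ge1,\ |\xi|\le R,\ 0<|\ell|\le R^k .
\end{equation}
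It holds for $\vartheta=0$. If it holds for some $\vartheta<1$, then Proposition \ref{p2}, applied in $\xi B_{2R}$, gives
\[
|w_{2\ell}(\xi)-2w_\ell(\xi)|=|w_\ell(\xi e^{\ell Z})-w_\ell(\xi)|\le C\big(|\ell|/R^k\big)^{\vartheta+\alpha_0/k}R^{2+\alpha}.
\]
Choose $N\ge0$ with $R^k/2<2^N|\ell|\le R^k$, and use the identity
\[
w_\ell=2^{-N}w_{2^N\ell}-\sum_{i=0}^{N-1}2^{-i-1}\big(w_{2^{i+1}\ell}-2w_{2^i\ell}\big).
\]
Provided $\vartheta+\alpha_0/k\ne1$, we obtain \eqref{inc} with the exponent $\min\{\vartheta+\alpha_0/k,1\}$. Since $\alpha_0$ is irrational, finitely many such steps lead from $\vartheta=0$ to $\vartheta=1$.

For fixed $\ell$, it follows that $\sup_{B_R}|w_\ell|=O(R^{2+\alpha-k})=o(R^{\alpha_0})$ as $R\to\infty$. By Proposition \ref{p2}, $w_\ell$ is constant. This constant is additive and continuous in $\ell$, hence linear in $\ell$. If $k\ge3$, it vanishes, because $w(e^{\ell Z})=O(|\ell|^{(2+\alpha)/k})$ for large $|\ell|$. The descent then continues.

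At $k=2$, we conclude that $w$ is the sum of a linear function of the coordinates of weight $2$ and a $C^2$ function $G(\xi_1,\dots,\xi_m)$. The function $G$ solves $F(D^2G+q_0)=\text{const}$ for a constant matrix $q_0$. This equation is concave and uniformly elliptic on $\R^m$. The Evans--Krylov estimate \cite[Theorem 6.6]{CC} gives
\[
[D^2G]_{C^{\bar\alpha}(|y|<R)}\le CR^{-2-\bar\alpha}\Big(\sup_{|y|<2R}|G|+R^2\Big),
\]
which tends to $0$ as $R\to\infty$. Hence $G$ is a quadratic polynomial.
\end{proof}

\subsection{Classical solutions on the manifold}\label{s24}

In this subsection the hypotheses of Theorem \ref{t2} are in force, and $C$ has the dependence stated there. In particular, $C$ involves no lower bound on the vector fields.

Fix an integer $\mathsf s\ge3/\gamma$. For $\xi\in\G$, let $Y_\xi$ be the space-time vector field obtained by replacing each $Z_j$ with $Y_j$ in $\sum\xi_IZ_I$. For $z=(t,x)$, put $\Phi_z(\xi)=e^{Y_\xi}z$. The time coordinate of this point is $t+\xi_0$. For $|\xi|\le1$, its distance from $z$ is at most $C|\xi|$.

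The points $\Phi_{\Phi_z(\xi)}(\zeta)$ and $\Phi_z(\xi\zeta)$ have the same time coordinate. For small $\xi,\zeta$, the Campbell--Hausdorff formula for vector fields \cite[Appendix]{NSW} gives
\begin{equation}\label{bch}
\operatorname{dist}\big(\Phi_{\Phi_z(\xi)}(\zeta),\Phi_z(\xi\zeta)\big)\le C(|\xi|+|\zeta|)^{\mathsf s+1}.
\end{equation}

For $v\in C^{1,2}$, define the polynomial
\[
P_z(\xi)=v(z)+\sum_{j=0}^m\xi_jY_jv(z)+\sum_{1\le j<k\le m}\xi_{jk}[Y_j,Y_k]v(z)+\frac12\sum_{j,k=1}^m\xi_j\xi_kY_jY_kv(z),
\]
where $\xi_{jk}$ is the coordinate along $[Z_j,Z_k]$. It has degree at most $2$ and satisfies
\[
Z_0P_z=Y_0v(z),\qquad Z_jP_z(0)=Y_jv(z),\qquad Z_jZ_kP_z=Y_jY_kv(z).
\]
For $-1<t<T$, introduce the weights
\[
\tau(t)=\min\{1,\,t+1,\,T-t\},\qquad\beta(t)=(T-t)^{\gamma/2}/\tau(t).
\]
Note that $\beta\ge1$ and $\int_t^T\beta\le C\beta(t)$. Given $\alpha\in(0,1)$, let $\cN(v)$ be the least constant such that
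\begin{equation}\label{N}
|v(\Phi_z(\xi))-P_z(\xi)|\le\cN(v)\,\beta(t)\,\tau(t)^{-\alpha/2}|\xi|^{2+\alpha}\qquad\text{whenever }|\xi|^2\le\tau(t)/2 .
\end{equation}
Also put $\cM(v)=\sup\beta^{-1}\big(|\cD v|+\tau^{-1/2}|Yv|\big)$.

We first treat nondegenerate equations, with constants that survive degeneration.

\begin{lemma}\label{l5}
There is $\alpha>0$, depending only on $n,m,\Lambda,\gamma$, with the following property. If $Y_1,\dots,Y_m$ span every tangent space of $M$ at all times, then \eqref{hjb} has a solution $v\in C([-1,T]\times M)\cap C^{1,2}((-1,T)\times M)$ with $\cN(v)+\cM(v)\le CK$ and
\begin{equation}\label{mod}
|v(t,x)-h(x)|\le CK(T-t)^{\gamma/2},\qquad|v(t,x)-v(t,y)|\le CK\beta(t)\rho(x,y)^\gamma .
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $K>0$. There are four steps.

\textbf{Step 1: Existence and interpolation.} Here \eqref{hjb} is a uniformly parabolic Bellman equation with H\"older coefficients. By the Evans--Krylov--Safonov theory \cite{Sa,Wa}, it has a solution in the stated class. In a chart, the parabolic $C^{2+\alpha}$ seminorm of $v$ on a small interior cylinder of radius $r$ is at most $C'r^{-2-\alpha}(\osc v+r^2K)$, where the oscillation is taken over the doubled cylinder.

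The constant $C'$ depends on the ellipticity of the fields, but the exponent does not. Indeed, near any point, a linear change of coordinates makes the matrix $\sum_{j\ge1}Y_j\otimes Y_j$ lie between $\frac12I$ and $2I$. The ellipticity constants are then $(2\Lambda)^{-1}$ and $2\Lambda$. We fix an admissible exponent $\alpha<\min\{\alpha_1,\gamma\}$.

Mollifying $h$, we obtain smooth functions $h_r$ with $|h_r-h|\le CKr^\gamma$ and $|\cL^uh_r|+|f|\le CKr^{\gamma-2}$ for $r^2\le T+1$. By the maximum principle, $|v-h_r|\le CK\big(r^\gamma+r^{\gamma-2}(T-t)\big)$. The choice $r^2=T-t$ proves the first inequality in \eqref{mod}.

Hence $v$ has oscillation at most $CK\beta\tau$ on cylinders of radius comparable to $\sqrt\tau$. In particular,
\begin{equation}\label{osc}
|v(\Phi_z(\xi))-v(z)|\le CK\beta(t)\tau(t)\qquad\text{for }|\xi|^2\le\tau(t)/2 .
\end{equation}
The interior estimate and Taylor's formula now show that $\cN(v)<\infty$. This finiteness is our only use of $C'$.

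For $0<\theta\le1/2$ and $|\xi|\le\theta\sqrt\tau$, inequalities \eqref{N} and \eqref{osc} give $|P_z(\xi)-v(z)|\le\beta\tau\big(CK+\cN(v)\theta^{2+\alpha}\big)$. All norms on the polynomials of degree at most $2$ are equivalent, so
\begin{equation}\label{int}
\cM(v)\le C\big(\theta^{-2}K+\theta^\alpha\cN(v)\big).
\end{equation}

\textbf{Step 2: Continuity in all spatial directions.} Put $K_1=K+\cM(v)$. We prove that
\begin{equation}\label{hol}
|v(t,x)-v(t,y)|\le CK_1\beta(t)\rho(x,y)^\gamma .
\end{equation}
Embed $M$ in a Euclidean space, and let $\Psi(x,y)=(|x-y|^2+\varepsilon^2)^{\gamma/2}$. For $j\ge1$, let $\widehat Y_j$ be the field on $M\times M$ that acts as $Y_j$ in both variables. Let $\widehat Y_0=\partial_t+\widehat b_0$. The fields and their derivatives are Lipschitz, so
\[
|\widehat Y_0\Psi|+|\widehat Y_j\Psi|+|\widehat Y_j\widehat Y_k\Psi|\le C\Psi,
\]
uniformly in $\varepsilon$.

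At a given point $(t,x,y)$, choose $u$ attaining the infimum in \eqref{hjb} at $(t,y)$, and put
\[
\widehat\cL=\widehat Y_0+\sum a_{jk}(t,y,u)\widehat Y_j\widehat Y_k+\sum c_j(t,y,u)\widehat Y_j .
\]
Let $\widehat v=v(t,x)-v(t,y)$. The equation and the H\"older continuity of $a,c,f$ give, at this point,
\[
\widehat\cL\,\widehat v\ge-C_1K_1\beta\Psi,\qquad\widehat\cL\Psi\le C_1\Psi .
\]
Let $k(t)$ solve $k'+C_1k=-2C_1K_1\beta$ with $k(T)=CK$, where $C$ is so large that $\widehat v\le k\Psi$ at $t=T$. Then $\widehat\cL(\widehat v-k\Psi)>0$. So $\widehat v-k\Psi$ has no positive maximum on any set $[t_0,T]\times M\times M$ with $t_0>-1$. Since $k\le CK_1\beta$, letting $\varepsilon\to0$ gives \eqref{hol}.

\textbf{Step 3: Blow-up.} By \eqref{int} and \eqref{hol}, it remains to prove that $\cN(v)\le CK$. Suppose that this fails. Multiplying $(v,f,h)$ by positive constants, we obtain a sequence of problems with $\cN(v)=1$ and $K\to0$, whose fields and coefficients obey common upper bounds. We omit the index of the sequence. By \eqref{int}, $\cM(v)\to0$.

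Choose $z=(t,x)$, $r>0$ with $r^2\le\tau/2$, and $\xi^*$ with $|\xi^*|=1$, such that the function
\[
\widetilde w(\xi)=\frac{v(\Phi_z(\delta_r\xi))-P_z(\delta_r\xi)}{\ell r^2},\qquad\ell:=\beta\Big(\frac{r^2}\tau\Big)^{\alpha/2},
\]
satisfies $|\widetilde w(\xi^*)|\ge1/2$. Here $\beta=\beta(t)$ and $\tau=\tau(t)$. By \eqref{osc}, the numerator at $\xi^*$ is at most $CK_1\beta\tau$ in absolute value. Therefore $r^2/\tau\to0$. Thus $\widetilde w$ is defined on balls that exhaust $\G$, and $|\widetilde w(\xi)|\le|\xi|^{2+\alpha}$. We also have
\begin{equation}\label{small}
\beta r/\ell\le\beta r^\gamma/\ell=r^{\gamma-\alpha}\tau^{\alpha/2}\to0 .
\end{equation}

For $\xi\in\G$, let $z'=\Phi_z(\delta_r\xi)$, and define
\[
\widetilde\Pi_\xi(\zeta)=\frac{P_{z'}(\delta_r\zeta)-P_z(\delta_r(\xi\zeta))}{\ell r^2}.
\]
This is a polynomial of degree at most $2$ in $\zeta$. The ratios of the weights at $z'$ to those at $z$ tend to $1$. By \eqref{bch}, \eqref{hol} and the choice of $\mathsf s$, the values of $v$ at $\Phi_{z'}(\delta_r\zeta)$ and $\Phi_z(\delta_r(\xi\zeta))$ differ by $O(\beta r^3)$. So \eqref{N} at $z'$ and \eqref{small} give
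\begin{equation}\label{exp}
|\widetilde w(\xi\zeta)-\widetilde\Pi_\xi(\zeta)|\le|\zeta|^{2+\alpha}+o(1),
\end{equation}
locally uniformly in $(\xi,\zeta)$.

It follows that the polynomials $\widetilde\Pi_\xi$ are bounded, locally uniformly in $\xi$. Hence $|\widetilde w(\xi\zeta)-\widetilde w(\xi)|=O(|\zeta|)+o(1)$ on compact sets. Along a subsequence, $\widetilde w$ converges locally uniformly to a continuous function $w$ with
\begin{equation}\label{lim}
|w(\xi)|\le|\xi|^{2+\alpha},\qquad\max_{|\xi|=1}|w(\xi)|\ge\tfrac12 .
\end{equation}
Every limit point $\Pi_\xi$ of $\widetilde\Pi_\xi$ satisfies $|w(\xi\zeta)-\Pi_\xi(\zeta)|\le|\zeta|^{2+\alpha}$. This determines $\Pi_\xi$, so $\widetilde\Pi_\xi\to\Pi_\xi$ for each $\xi$.

The same inequality shows that $Z_0w(\xi)=Z_0\Pi_\xi$ and $Z_kw(\xi)=Z_k\Pi_\xi(0)$. It also gives $|\Pi_{\xi\eta}(\zeta)-\Pi_\xi(\eta\zeta)|\le C|\eta|^{2+\alpha}$ for $|\zeta|\le|\eta|$. By equivalence of norms, $Z_0\Pi_\xi$ and $Z_jZ_k\Pi_\xi$ are continuous in $\xi$, and
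\[
Z_kw(\xi\eta)=Z_k\Pi_\xi(\eta)+O(|\eta|^{1+\alpha}).
\]
Thus $w\in C^2_Z(\G)$, with $Z_jZ_kw(\xi)=Z_jZ_k\Pi_\xi$.

\textbf{Step 4: The limit equation.} Define
\[
\widetilde F(q)=\inf_{u\in U}\Big\{a(z,u):q+\ell^{-1}\big(\cL^uv(z)+f(z,u)\big)\Big\}.
\]
This function is concave, satisfies \eqref{F}, and vanishes at $0$. Along a subsequence it converges locally uniformly to a function $F$ with the same properties.

Differentiating the definition of $\widetilde\Pi_\xi$, we find
\begin{gather*}
Y_0v(z')=Y_0v(z)+\ell Z_0\widetilde\Pi_\xi,\qquad Y_jY_kv(z')=Y_jY_kv(z)+\ell Z_jZ_k\widetilde\Pi_\xi,\\
Y_jv(z')=Y_jv(z)+O(\beta r).
\end{gather*}
The values of $a,c,f$ at $z'$ and $z$ differ by $O(r^\gamma)$, uniformly in $u$, and the derivatives of $v$ above are $O(\beta)$. The equation $\bF[v](z')=0$ therefore becomes
\[
Z_0\widetilde\Pi_\xi+\widetilde F\big((Z_jZ_k\widetilde\Pi_\xi)_{j,k}\big)=O(\beta r^\gamma/\ell).
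\]
By \eqref{small}, the limit $w$ solves \eqref{model}. By Lemma \ref{l4}, it is a polynomial of degree at most $2$. The first inequality in \eqref{lim} then forces $w=0$, which contradicts the second.
\end{proof}

We now remove the spanning hypothesis.

\begin{proposition}\label{p3}
Under the hypotheses of Theorem \ref{t2}, there is $v\in C([0,T]\times M)$ with the following properties.
\begin{itemize}
\item[1)] The derivatives $Yv$ and $\cD v$ exist, are locally H\"older continuous on $[0,T)\times M$, and obey the bound \eqref{bd}. The function $v$ solves \eqref{hjb} pointwise, and $\|v\|_\infty\le\|h\|_\infty+T\|f\|_\infty$.
\item[2)] There are $v_i\in C^{1,2}([0,T)\times M)$ such that $v_i\to v$ uniformly, and $(Yv_i,\cD v_i)\to(Yv,\cD v)$ locally uniformly on $[0,T)\times M$.
\end{itemize}
\end{proposition}

\begin{proof}
Choose finitely many smooth fields $\widetilde Y_l$ that span the tangent spaces of $M$. For $0<\varepsilon\le1$, add $\varepsilon^2\sum_l\widetilde Y_l^2$ to $\cL^u$. This amounts to appending the fields $\varepsilon\widetilde Y_l$ to the list $Y_1,\dots,Y_m$, and an identity block to $a$. Lemma \ref{l5} provides solutions $v^\varepsilon$, with bounds independent of $\varepsilon$.

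Fix a compact subinterval of $(-1,T)$. On it, the bound for $Y_0v^\varepsilon$ and \eqref{mod} show that the $v^\varepsilon$ are uniformly $\gamma$-H\"older in $(t,x)$. Let $z,z'$ be at a small distance $\delta$, and define $r$ by $r^{2+\alpha}=\delta^\gamma$. For $|\xi|\le r$, the points $\Phi_z(\xi)$ and $\Phi_{z'}(\xi)$ are at distance $O(\delta)$. Hence \eqref{N} gives $|P_z-P_{z'}|=O(r^{2+\alpha})$ on $B_r$, and the coefficients of these two polynomials differ by $O(r^\alpha)$.

Consequently, $Yv^\varepsilon$, $\cD v^\varepsilon$ and $\varepsilon^2\widetilde Y_l^2v^\varepsilon$ are bounded in the H\"older class of exponent $\alpha\gamma/(2+\alpha)$, locally in time. Along a sequence $\varepsilon\to0$, they all converge locally uniformly. By the first inequality in \eqref{mod}, we may also arrange that $v^\varepsilon$ converges uniformly on $[0,T]\times M$ to some $v$.

Integration along the flows identifies the limits of $Yv^\varepsilon$ and $\cD v^\varepsilon$ with $Yv$ and $\cD v$. The limit of $\varepsilon^2\widetilde Y_l^2v^\varepsilon$ is zero, since it is zero in the sense of distributions. Thus $\bF[v]=0$. The bound \eqref{bd} follows from $\cM(v^\varepsilon)\le CK$, and the bound on $\|v\|_\infty$ from the maximum principle for $v^\varepsilon$.
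\end{proof}

\subsection{Some properties of admissible pairs}\label{s25}

We use three standard facts. They need only the continuity of the data and the compactness of $M$ and $U$.

First, for a constant control, the martingale problem has a solution with continuous paths from every starting point \cite[Chapter 4, Theorem 5.4]{EK}. These solutions can be selected measurably and concatenated \cite[Chapters 6 and 12]{SV}. Hence, given a partition $(t_i)$ of $[t,T]$ and Borel maps $u_i:M\to U$, there is an admissible pair with $u(s)=u_i(X(t_i))$ on $[t_i,t_{i+1})$.

Second, applying the martingale property to the coordinates of an embedding shows that
\begin{equation}\label{move}
\E\,\rho^2(X(s),X(s'))\le C|s-s'|,
\end{equation}
uniformly over all admissible pairs.

Third, $V$ is universally measurable and satisfies \eqref{dpp}. This is the DPP for controlled martingale problems \cite{ET,FZ}.

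\section{Proofs of the main results}\label{s3}

We begin with the results that assume (E) globally.

\begin{proof}[\textbf{Proof of Theorem \ref{t2}}]
Let $v$ be given by Proposition \ref{p3}. It suffices to show that $V=v$. Put
\[
\mathbb H(s,y,u)=\cL^uv(s,y)+f(s,y,u).
\]
This function is continuous for $s<T$, has minimum $0$ over $u$, and is bounded by the integrable function $CK(T-s)^{\gamma/2-1}$.

For an admissible pair starting from $(t,x)$, apply the martingale property to $v_i$ on $[t,T']$. Let $i\to\infty$ and then $T'\to T$. This gives
\begin{equation}\label{id}
\mathcal J(t,x;X,u)=v(t,x)+\E\int_t^T\mathbb H(s,X(s),u(s))\,ds .
\end{equation}
Since $\mathbb H\ge0$, we have $V\ge v$.

Conversely, choose a Borel map $u^*$ with $\mathbb H(s,y,u^*(s,y))=0$. Given a partition, take an admissible pair with $u(s)=u^*(t_i,X(t_i))$ on $[t_i,t_{i+1})$. The last term in \eqref{id} tends to zero with the mesh of the partition. This follows from \eqref{move}, the uniform continuity of $\mathbb H$ on compact sets, and its integrable bound near $T$. Hence $V\le v$.
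\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{c1}}]
By \eqref{id} with $v=V$, a pair is optimal exactly when $\mathbb H(s,X(s),u(s))=0$ for almost every $(s,\omega)$. Since $\min_u\mathbb H=0$, this is the stated condition.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t3}}]
Take a pair that is admissible for the primed problem. Repeating the derivation of \eqref{id} with the unprimed value function, we obtain
\[
\mathcal J'=V(t,x)+\E\int_t^T\big[\mathbb H+(\cL'^{\,u}-\cL^u)V+f'-f\big](s,X(s),u(s))\,ds+\E\,(h'-h)(X(T)).
\]
Here $\mathbb H\ge0$, and \eqref{bd} gives
\[
|(\cL'^{\,u}-\cL^u)V|\le C(T-s)^{\gamma/2-1}\big(\|a-a'\|_\infty+\|c-c'\|_\infty\big).
\]
Integrating and taking the infimum over pairs bounds $V-V'$ as claimed. The bound for $V'-V$ follows by symmetry.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t1}}]
\textbf{Step 1: Localization.} Let $\underline v$ be a subsolution and $\overline v$ a supersolution, and suppose that $\underline v>\overline v$ somewhere. For small $\eta>0$, put
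\[
v_1=\underline v-3\eta(T-t)-\eta/t .
\]
Then $\bF[v_1]\ge3\eta$ in the viscosity sense. Moreover, $v_1-\overline v$ attains a positive maximum $\mathfrak m$ at a point $z_0=(t_0,x_0)$ with $0<t_0<T$. We work in a chart around $x_0$ and derive a contradiction in each case of Assumption \ref{ass}.

\textbf{Step 2: The case (L).} This case is classical. On a small closed neighbourhood of $(t_0,x_0,x_0)$, maximize
\[
v_1(t,x)-\overline v(t,y)-\frac{|x-y|^2}{2\varepsilon}-|x-x_0|^4-|t-t_0|^2 .
\]
As $\varepsilon\to0$, the maximum points tend to $(t_0,x_0,x_0)$, and $|x-y|^2/\varepsilon\to0$. Apply the parabolic Crandall--Ishii lemma and use the Lipschitz bounds for $\sigma$ and $\mathsf b$, as in \cite[Theorem 8.3 and Example 3.6]{CIL}. This gives $3\eta\le C|x-y|^2/\varepsilon+o(1)$, which is impossible.

\textbf{Step 3: The case (E).} Multiply $b_0$, the fields $Y_1,\dots,Y_m$ and $c$ by a cutoff function, and interpolate between $a$ and the identity matrix. We obtain an operator that satisfies (E) globally and agrees with $\cL^u$ near $z_0$. Let $\bF_0$ be the corresponding Bellman operator with the frozen running cost $f(z_0,u)$. On a small cylinder around $z_0$, whose base is a closed coordinate ball $B$, we have
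\[
\bF_0[v_1]\ge2\eta,\qquad\bF_0[\overline v]\le\eta
\]
in the viscosity sense.

Let $\delta>0$ be small and put $t_1=t_0+\delta$. By semicontinuity and a partition of unity, there is a smooth function $h_1$ on $M$ with
\[
v_1(t_1,\cdot)\le h_1\le\overline v(t_1,\cdot)+\mathfrak m+\delta^2 .
\]
Let $v$ be the solution of $\bF_0[v]=0$, $v(t_1,\cdot)=h_1$, given by Proposition \ref{p3}. It is bounded independently of $\delta$.

Consider the barrier
\[
\Psi(t,x)=C_2\big(|x-x_0|^2+C_1(t_1-t)\big)^2 .
\]
For large $C_1$, we have $\cL^u\Psi\le0$ on $(t_0-\delta,t_1]\times B$ for all $u$. For large $C_2$, the inequalities
\begin{equation}\label{two}
v_1\le v+\Psi-2\eta(t_1-t),\qquad\overline v+\mathfrak m+\delta^2\ge v-\Psi-\eta(t_1-t)
\end{equation}
hold on the lateral boundary of this cylinder. They also hold at $t=t_1$. Both constants are independent of $\delta$.

We claim that \eqref{two} holds throughout the cylinder. Fix $\varepsilon>0$. By upper semicontinuity, the first inequality holds up to an error $\varepsilon$ on some slice $\{t'\}\times B$, with $t'<t_1$ as close to $t_1$ as we wish. Let $\widetilde v$ be one of the $C^{1,2}$ approximations of $v$ in Proposition \ref{p3}, chosen so that $|\widetilde v-v|\le\varepsilon$ and $\bF_0[\widetilde v]\le\varepsilon$ for $t\le t'$. Put
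\[
\varphi=\widetilde v+\Psi-2\eta(t_1-t)+\varepsilon\Big(2+t_1-t+\frac1{t-t_0+\delta}\Big).
\]
Then $\bF_0[\varphi]<2\eta$ in $(t_0-\delta,t')\times B$, and $\varphi\ge v_1$ on the lateral boundary and at $t=t'$. Also $\varphi\to\infty$ as $t\downarrow t_0-\delta$. A positive maximum of $v_1-\varphi$ would therefore be interior, contradicting $\bF_0[v_1]\ge2\eta$. So $v_1\le\varphi$, and letting $\varepsilon\to0$ gives the first inequality in \eqref{two}. The second is proved in the same way.

Subtract the two inequalities at $z_0$. The constant $\mathfrak m$ cancels, and we are left with
\[
\eta\delta\le2\Psi(z_0)+\delta^2=(2C_2C_1^2+1)\delta^2 .
\]
This is false for small $\delta$. The comparison principle is proved.

\textbf{Step 4: The value function.} Let $V^*$ and $V_*$ be the upper and lower semicontinuous envelopes of the bounded function $V$. By \eqref{move}, both equal $h$ at $t=T$.

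Suppose that $V^*-\varphi$ has a local maximum, equal to $0$, at an interior point $z_0$. After modifying $\varphi$ away from $z_0$, we may assume that $V\le\varphi$ everywhere. Choose $z_i=(t_i,x_i)\to z_0$ and $\delta_i\downarrow0$ such that $(V-\varphi)(z_i)=o(\delta_i)$. For a constant control $u$ and a corresponding pair starting from $z_i$, identity \eqref{dpp} gives
\[
0\le\E\int_{t_i}^{t_i+\delta_i}\big(\cL^u\varphi(s,X(s))+f(s,X(s),u)\big)\,ds+o(\delta_i).
\]
Dividing by $\delta_i$ and using \eqref{move}, we obtain $\bF[\varphi](z_0)\ge0$. So $V^*$ is a subsolution. The same argument, with pairs that are $\delta_i^2$-optimal in \eqref{dpp}, shows that $V_*$ is a supersolution.

Comparison gives $V^*=V_*=V$ on $(0,T]\times M$, and shows that $V$ is the only viscosity solution. The whole proof applies equally on $(-1,T]\times M$, so $V$ is continuous at $t=0$ as well.
\end{proof}

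\end{document}
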